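\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{Constraint-Driven Highway Platooning:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beaver and Malikopoulos proposed a constraint-driven controller under which a faster vehicle forms a platoon with its predecessor.
The follower must start in a safe state, its arrival deadline must stay inactive, and the two vehicles must remain consecutive for long enough.
Under these hypotheses, we derive convergence to the platoon from one linear inequality: the ratio of closing speed to remaining gap never falls below its initial value.
The proof needs no case analysis and gives an explicit exponential rate.
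We also show that, on an unbounded horizon, the platoon is reached in finite time if and only if the predecessor reaches the minimum speed.
In general, therefore, formation has to be understood as convergence.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onstraint-driven} control asks each agent to spend as little effort as its constraints allow, and lets the collective behavior emerge \cite{Egerstedt}.
Beaver and Malikopoulos \cite{BM} applied this idea to connected and automated vehicles (CAVs) on a highway.
Each follower selects the acceleration of least magnitude that keeps a safe stopping distance, does not increase drag, and respects an arrival deadline.
Their main result \cite[Theorem 2]{BM} is that an initially faster follower forms a platoon with its predecessor, if both stay on the road long enough and the follower's deadline stays inactive.

This article gives a simpler proof of that result.
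Stopping-distance constraints have a long history in car following \cite{Gipps} and in platoon join maneuvers \cite{Li}.
The closest analysis outside \cite{BM} is that of Tallapragada and Cort\'es \cite{TC}.
They write the safe distance as a difference of squared speeds, as we do, and prove asymptotic convergence for a controller that holds the ratio of actual to safe distance constant \cite[Proposition IV.2]{TC}.
Up to a shift of speeds, their law with ratio one is the law of \cite{BM} for a faster follower on the safety boundary.
More recently, Barkai et al.\ \cite{Barkai} combined the same quadratic margin with a LaSalle argument for a different controller.
The only earlier proof of \cite[Theorem 2]{BM} that we know is the original one.
It argues by contradiction when the safety constraint is never active, and solves a quadratic equation for the relative speed when it is active.
It does not discuss switching between these regimes or estimate the gap.

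Our proof does not examine the motion on the safety boundary at all.
Consider the closing speed divided by the remaining gap, which is the reciprocal of the classical time to collision \cite{Lee}, measured to the minimum spacing.
If this ratio were below its initial value, the safety constraint would be inactive, so the follower would cruise and the ratio would rise.
Hence it never drops below that value, and the gap decays exponentially.
This is a standard type of invariance argument \cite{Blanchini}, and our contribution is the choice of the invariant inequality.
No result of \cite{BM}, or of any other reference, is used in the proofs.

One point of interpretation matters.
The statement in \cite{BM} does not distinguish arrival at the platoon in finite time from convergence to it.
Read as a claim of exact arrival in finite time, it is false, and we give a counterexample.
We prove convergence under the original hypotheses, and then determine when arrival is exact.

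Section \ref{sec:problem} recalls the model.
Section \ref{sec:solution} presents the controller and the proofs, with the main result in Theorem \ref{thm:main}.
Section \ref{sec:example} contains the counterexample, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

We use the single-lane model of \cite{BM}.
Each CAV $j$ has dynamics $\dot p_j=v_j$, $\dot v_j=a_j$ and limits
\begin{align}
0<v_{\min}&\le v_j\le v_{\max},\label{eq:v}\\
-b&\le a_j\le a_{\max},\label{eq:a}
\end{align}
where $b=-a_{\min}>0$ and $a_{\max}\ge0$.
Speeds are locally absolutely continuous, and statements about derivatives along a trajectory hold almost everywhere.
We fix a follower $i$ and its predecessor $i-1$, and take the initial time to be $0$.

\begin{definition}
Let $\delta>0$ be the minimum spacing.
The \emph{gap} and the \emph{closing speed} are
\begin{equation*}
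d=p_{i-1}-p_i-\delta,\qquad w=v_i-v_{i-1}.
\end{equation*}
The \emph{excess speeds} and their sum are
\begin{equation*}
x=v_i-v_{\min},\quad y=v_{i-1}-v_{\min},\quad \sigma=x+y.
\end{equation*}
\end{definition}

Thus $\dot d=-w$ and $w=x-y$, and \eqref{eq:v} gives $\sigma\ge|w|$.
In the notation of \cite{BM}, $d=-(\hat p_i+\delta)$ and $w=\hat v_i$.

The safety constraint is $g\le0$, where $g=-d$ if $w\le0$, and $g=-d+wx/b-w^2/(2b)$ if $w>0$.
Since $2x-w=\sigma$, for admissible speeds this is
\begin{equation}\label{eq:g}
g=-d+\frac{\max\{0,w\sigma\}}{2b},\qquad w\sigma=x^2-y^2.
\end{equation}
The requirement that the drag $F(v_i,\hat p_i)$ does not increase is the gradient flow constraint $a_i\le\kappa w$, where $\kappa=|F_{\hat p}|/F_v$ depends on the state.
We use only that $\kappa\ge0$.
Finally, CAV $i$ must reach its exit $S_i$ by time $t_i^f$, which is imposed through the deadline constraint
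\begin{equation}\label{eq:deadline}
S_i-p_i-(t_i^f-t)\,v_i\le0.
\end{equation}

\begin{definition}
The pair is in an \emph{exact platoon} if $d=w=0$.
It is in an \emph{$\varepsilon$-platoon} if $0\le d\le\varepsilon$ and $0\le w\le\sqrt{2b\varepsilon}$.
\end{definition}

Two assumptions make the setting of \cite[Theorem 2]{BM} explicit.

\begin{assumption}\label{smp:start}
The two CAVs are consecutive on the road during $[0,T)$, where $0<T\le\infty$.
At time $0$, CAV $i$ satisfies \eqref{eq:v} and $g\le0$.
\end{assumption}

A feasible initial state is the condition for entering the road in \cite{BM}.
Sufficiently late exit times correspond to large $T$, and our results say how large $T$ must be.

\begin{assumption}\label{smp:pred}
CAV $i-1$ obeys \eqref{eq:v} and \eqref{eq:a}.
At each time, it either leads a platoon, in which case $a_{i-1}\le0$, or solves its own instance of Problem \ref{prb} below.
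\end{assumption}

These are the two roles a vehicle can have in the analysis of \cite{BM}, and we allow arbitrary switching between them.
The simulation in \cite{BM} also lets a late leader accelerate.
That modification lies outside the theorem, both there and here.

\section{Platoon Formation with Gradient Flow}\label{sec:solution}

We begin with the admissible inputs.
Below, $\dot g$ is the right derivative of $g$ along the dynamics when $a_i=a$.

\begin{definition}
The \emph{safe set} $\mathcal A_i^s$ consists of all $a\in[-b,a_{\max}]$ such that
\begin{gather*}
v_i\ge v_{\max}\implies a\le0,\qquad v_i\le v_{\min}\implies a\ge0,\\
g\ge0\implies\dot g\le0.
\end{gather*}
\end{definition}

In \cite{BM} the three premises are equalities, and trajectories are understood to respect the state constraints.
The two definitions agree at every feasible state.
Writing inequalities lets us deduce the state constraints from the following elementary fact.

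\begin{lemma}\label{lma:barrier}
Let $h$ be locally absolutely continuous on $[0,\tau)$ with $h(0)\le0$.
If $\dot h\le0$ almost everywhere on $\{h>0\}$, then $h\le0$.
\end{lemma}

\begin{proof}
If $h(t)>0$, integrating $\dot h$ from the last zero of $h$ before $t$ gives $h(t)\le0$, a contradiction.
\end{proof}

For completeness, we next recover \cite[Theorem 1]{BM}.

\begin{theorem}[Recursive feasibility]\label{thm:feas}
Under Assumption \ref{smp:start}, let CAV $i-1$ obey \eqref{eq:v} and \eqref{eq:a}.
While CAV $i$ uses inputs in $\mathcal A_i^s$, it satisfies \eqref{eq:v} and $g\le0$.
Moreover, $\mathcal A_i^s$ contains $a=-b$ if $x>0$, and $a=0$ if $x=0$.
\end{theorem}

\begin{proof}
For the first claim, apply Lemma \ref{lma:barrier} to $v_i-v_{\max}$, $v_{\min}-v_i$, and $g$.
For the second, only $\dot g\le0$ needs checking.
If $w<0$, then $\dot g=w<0$.
If $w=0$, then $b\dot g=\max\{0,x(a-a_{i-1})\}=0$.
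If $w>0$, then $x>0$ and
\begin{equation}\label{eq:gdot}
b\dot g=x(a+b)-y(a_{i-1}+b),
\end{equation}
which is nonpositive at $a=-b$.
\end{proof}

The control law of \cite{BM} is the following.

\begin{problem}\label{prb}
At each time, CAV $i$ applies the solution of
\begin{align*}
\min_a\quad&\tfrac12a^2\\
\text{subject to}\quad&a\in\mathcal A_i^s,\qquad a\le\kappa w,\\
&a\ge0\ \text{ if \eqref{eq:deadline} is active.}
\end{align*}
\end{problem}

If $w>0$ and the deadline is inactive, then $a=-b$ is feasible, so the problem has a solution.
This is the only role of the deadline hypothesis.
We also have
\begin{equation}\label{eq:cruise}
w>0\ \text{ and }\ g<0\implies a_i=0,
\end{equation}
because $a=0$ then meets every constraint.
The one other property that we need is \cite[Lemma 1]{BM}, which we reprove.

\begin{lemma}\label{lma:sign}
At a feasible state, the solution of Problem \ref{prb} is never positive.
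\end{lemma}

\begin{proof}
If $a>0$ is feasible, then so is the cheaper input $0$: no lower bound on $a$ is positive, and lowering $a$ cannot raise $\dot g$, since \eqref{eq:g} is nondecreasing in $x\ge0$.
\end{proof}

We can now prove the platooning theorem.

\begin{theorem}[Platoon formation]\label{thm:main}
Let Assumptions \ref{smp:start} and \ref{smp:pred} hold, and let $v_i(0)>v_{i-1}(0)$.
Let $\tau$ be the first zero of $w$ in $[0,T)$, with $\tau=T$ if there is none.
Suppose that on $[0,\tau)$ CAV $i$ follows Problem \ref{prb} and its deadline is inactive.
Then $d(0)>0$ and, with $\lambda=w(0)/d(0)$,
\begin{equation}\label{eq:main}
0<\lambda d\le w\le\sqrt{2bd},\qquad d(t)\le d(0)e^{-\lambda t}
\end{equation}
on $[0,\tau)$.
If $\tau<T$, the pair is in an exact platoon at time $\tau$.
If $\tau=\infty$, then $(d,w)\to(0,0)$.
\end{theorem}

\begin{proof}
On $[0,\tau)$ we have $0<w\le\sigma$, and the safety constraint reads $w\sigma\le2bd$.
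Hence $d>0$ and $w^2\le2bd$.
Neither vehicle speeds up, by Lemma \ref{lma:sign} and Assumption \ref{smp:pred}, so safety at time $0$ gives $\lambda\sigma\le\lambda\sigma(0)\le2b$.

Let $h=\lambda d-w$, so that $h(0)=0$.
Wherever $h>0$,
\begin{equation*}
w\sigma<\lambda d\sigma\le2bd,
\end{equation*}
that is, $g<0$.
There $a_i=0$ by \eqref{eq:cruise}, and so $\dot h=-\lambda w+a_{i-1}<0$.
Lemma \ref{lma:barrier} now gives $\lambda d\le w=-\dot d$, which proves \eqref{eq:main}.
The last two claims follow by letting $t\uparrow\tau$ in \eqref{eq:main}.
\end{proof}

Theorem \ref{thm:main} quantifies how long the vehicles must share the road.
For $0<\varepsilon<d(0)$, they reach an $\varepsilon$-platoon no later than
\begin{equation*}
t_\varepsilon=\frac{d(0)}{w(0)}\ln\frac{d(0)}{\varepsilon},
\end{equation*}
provided that $T>t_\varepsilon$.
This time depends on neither the drag model nor the predecessor's braking profile.
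The exponent in \eqref{eq:main} cannot be increased, because $\dot d(0)=-\lambda d(0)$.

The convergence proof is now complete.
Our last result is a supplement that decides when the platoon is exact.

\begin{theorem}[Exact formation]\label{thm:exact}
Assume the hypotheses of Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] If $\tau<T$, then $v_i(\tau)=v_{i-1}(\tau)=v_{\min}$.
\item[(b)] If $v_{i-1}(t_1)=v_{\min}$ for some $t_1\ge0$, and
\begin{equation*}
T>t^*:=t_1+\frac{d(0)}{w(0)}+\frac{x(0)}{2b},
\end{equation*}
then an exact platoon forms at a time $\tau\le t^*$.
\end{enumerate}
In particular, for $T=\infty$, an exact platoon forms in finite time if and only if CAV $i-1$ reaches $v_{\min}$.
\end{theorem}

\begin{proof}
(a) Suppose that $y(\tau)>0$.
On $[0,\tau)$ we have $\sigma\ge2y(\tau)$, so safety gives $-\dot d=w\le bd/y(\tau)$.
Then $d(\tau)\ge d(0)e^{-b\tau/y(\tau)}>0$, contradicting Theorem \ref{thm:main}.
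Hence $x(\tau)=y(\tau)=0$.

(b) Suppose that $\tau>t^*$, and write $d_1=d(t_1)$ and $w_1=w(t_1)$.
By \eqref{eq:main}, $d_1/w_1\le d(0)/w(0)$, and also $w_1\le x(0)$.
Therefore
\begin{equation*}
t_2:=t_1+\frac{d_1}{w_1}-\frac{w_1}{2b}
\quad\text{satisfies}\quad t_2+\frac{w_1}{b}\le t^*.
\end{equation*}
On $[t_1,\tau)$ we have $y=0$, so \eqref{eq:gdot} becomes $b\dot g=w(a_i+b)\ge0$.
While $g<0$, the follower cruises and $\dot g=w_1$, so $g$ reaches $0$ at time $t_2$.
Being nondecreasing and nonpositive, $g$ stays at $0$, which forces $a_i=-b$.
Thus $w$ vanishes at $t_2+w_1/b<\tau$, a contradiction.
\end{proof}

By part (a), an exact platoon persists if both vehicles keep their control laws, since they can neither slow down nor speed up.
The theorems also apply pair by pair to a finite string whose initial speeds increase strictly from front to back.
If every pair meets the hypotheses with $T=\infty$ and keeps its control laws, then all gaps and closing speeds tend to zero.
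If the front vehicle also reaches $v_{\min}$, induction with Theorem \ref{thm:exact} shows that the whole string becomes an exact platoon in finite time.

\section{Analytical Example}\label{sec:example}

We construct a trajectory that meets all hypotheses of Theorem \ref{thm:main} and never reaches an exact platoon.
Let CAV $i-1$ be a lead vehicle cruising at a constant speed strictly between $v_{\min}$ and $v_{\max}$, as \cite{BM} permits.
Then $y>0$ is constant.
Choose $0<w(0)<v_{\max}-v_{i-1}$, and define the follower's motion by
\begin{equation}\label{eq:example}
\dot w=-\frac{bw}{y+w},\qquad d=\frac{w(2y+w)}{2b}.
\end{equation}
The solution $w$ is decreasing and satisfies $w(t)\ge w(0)e^{-bt/y}>0$.
Differentiating $d$ gives $\dot d=-w$, so \eqref{eq:example} is consistent with the dynamics.
The speed limits hold, and $g\equiv0$.

For both vehicles, choose $S_j$ and $t_j^f$ as large as desired, subject to $S_j-p_j(0)<v_{\min}t_j^f$.
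Since $v_j\ge v_{\min}$, the deadline constraints are then always strict.
By \eqref{eq:gdot}, the feasible set of Problem \ref{prb} is the interval $[-b,-bw/(y+w)]$.
Its point of least magnitude is the acceleration in \eqref{eq:example}, so this is a closed-loop trajectory.
It converges to the platoon, yet $d>0$ and $w>0$ at every finite time.
Late exits alone therefore cannot guarantee exact formation.

\section{Conclusion}\label{sec:conclusion}

We proved the platooning theorem of \cite{BM}, understood as convergence, from the single inequality $w\ge\lambda d$.
The argument uses three facts: the safety constraint holds, neither vehicle speeds up, and a faster follower cruises when that constraint is inactive.
Under the same hypotheses, and given enough time on the road, formation is exact precisely when the predecessor reaches the minimum speed.
Accelerating predecessors, unequal braking limits, and communication delays are not covered, and are natural directions for further work.

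\end{document}
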